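# Generalization errors of the worst consistent perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract.** How badly can a perceptron with $m$ free parameters generalize if it classifies $t$ examples correctly? We consider bounded inputs which are asymptotically symmetric about the target plane, span it, and have margins of Weibull extreme value type with index $A\geqslant1$. A continuous density which is positive somewhere on the plane gives $A=1$. As $t\to\infty$, $t$ times the worst error has a limit law with tail asymptotic to $Cr^{m-1}\mathrm e^{-r}/(m-1)!$. For $1\leqslant A<2$ we prove the sharp inequality $C\leqslant2^m$, whose equality case is represented by Feng's model of inputs on $m$ lines. For $A=2$ the constant is universal: $C=2^m$ for all such inputs. For $A>2$ and $m\geqslant2$ the inequality fails. When $1\leqslant A\leqslant2$ we obtain a tail bound at every $r$, and the mean error lies asymptotically between $m/t$ and $2.68m/t$. High-order perceptrons with smooth irreducible targets are also covered.

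## 1. Introduction

A learning rule which stops once its examples are correctly classified may end anywhere in the version space. A guarantee for all such rules must therefore concern the worst consistent machine. For the simple perceptron with $m$ free parameters and $t$ examples, three lines of work bear on its error.

• The Vapnik–Chervonenkis theory bounds it by $\mathrm O((m\log(t/m)+\log(1/\delta))/t)$ with probability $1-\delta$ [3]. The first logarithm is needed for some input distributions [18]. It can be removed for log-concave inputs [2], or replaced by the logarithm of a distribution-dependent coefficient [14]. These bounds do not identify exact constants. An exact law is available for a different object, the solution of a convex programme with a fixed objective [7].

• Replica calculations treat the worst student for spherical inputs, with $m$ and $t$ large and proportional [8].

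• Stochastic geometry describes the version space as a random polytope [16], which approaches a Poisson zero cell. For sizes of zero cells, tail probabilities are known on the logarithmic scale in great generality [15]. Finer results on the circumradius concern rotation-invariant models [1, 5, 6].

Feng [10] approached worst learning through extreme value theory. He took the coefficient of $1/t$ to be independent of the input distribution, and calculated with inputs on $m$ parallel lines. Two questions remain. Is the error of worst learning universal? If it is not, what do the $m$ lines tell us about other inputs?

We answer both for the tail of the limit law. Let $\epsilon_t$ be the worst error and put

$$G_m(r)=\mathrm e^{-r}\sum_{k=0}^{m-1}\frac{r^k}{k!}.$$

Under the extreme value and symmetry assumption of section 2.3, with index $1\leqslant A\leqslant2$, we prove

$$G_m(r)\leqslant\lim_{t\to\infty}P(t\epsilon_t>r)\leqslant2^m\,G_m(r)\qquad r\geqslant0. \tag{1}$$

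The left-hand side is the limiting form of the law in [7]. Thus allowing *every* consistent perceptron costs at most a factor $2^m$ in the probability of failure. For $A<2$ this factor is attained, as $r\to\infty$, only by inputs which behave like Feng's lines near the target plane. For $A=2$ it is attained by all inputs satisfying the assumption. Beyond $A=2$ it can be exceeded.

Our first step counts local maxima of the error. It adapts a method familiar from random coverings [17] and random polytopes [1]. The new steps are the evaluation of this count for arbitrary inputs at $A=2$, by Jacobi's residue formula, and a comparison of every $1\leqslant A<2$ with $A=2$. The comparison uses Gaussian mixtures, a standard device in the geometry of $\ell_p$ balls [9].

## 2. The set-up

### 2.1. The model

An input is a random vector $(s,x)\in\mathbb R\times\mathbb R^m$, with $x$ in a fixed compact ball and $P(s=0)=0$. The target function is $\operatorname{sign}(s)$, and we call $s$ the margin. A student is a function $\operatorname{sign}(\alpha s-u\cdot x)$ with $(\alpha,u)\neq0$.

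For the perceptron of [10], with input $(\xi_1,\dots,\xi_m)$ and a threshold, take $s=\xi_1$ and $x=(1,\xi_2,\dots,\xi_m)$. Any target plane can be put in this form by a linear change of coordinates.

### 2.2. Generalization errors

Write $\zeta=\operatorname{sign}(s)x$ and $\sigma=|s|$. Given independent examples $(\zeta(\tau),\sigma(\tau))$, $\tau=1,\dots,t$, a student is *consistent* if $\zeta(\tau)\cdot u\leqslant\alpha\sigma(\tau)$ for all $\tau$. The error of worst learning is the random variable

$$\epsilon_t=\sup\{P(\zeta\cdot u>\alpha\sigma):(\alpha,u)\text{ is consistent}\}. \tag{2}$$

### 2.3. Extreme values

For large $t$ only the examples of smallest margin matter.

*Assumption 1.* There are $A\geqslant1$ and positive numbers $a_t\to0$ such that $t$ times the law of $(\zeta,\sigma/a_t)$ converges vaguely on $\mathbb R^m\times[0,\infty)$ to

$$2\mu(\mathrm dx)\,A\sigma^{A-1}\,\mathrm d\sigma. \tag{3}$$

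Here $\mu$ is a finite even measure whose support spans $\mathbb R^m$.

*Example 1.* Let $s$ be independent of $x$, and let the support of $x$ span $\mathbb R^m$. Suppose that $P(0<s<\delta)$ and $P(-\delta<s<0)$ are both asymptotic to $c\delta^A$ as $\delta\to0$, with $c>0$. Then assumption 1 holds, and $\mu$ is the law of $\pm x$ with a fair sign. Symmetric uniform and Gaussian margins have $A=1$. A symmetrized Weibull margin has $A$ equal to its shape parameter. *Feng's lines* are the case in which $x$ takes exactly $m$ linearly independent values.

Independence is not needed: section 4 verifies the assumption, with $A=1$, for continuous densities.

Let $(x_i,\sigma_i)$ be a Poisson process with intensity (3), and define

$$K=\{u:x_i\cdot u\leqslant\sigma_i\text{ for all }i\}\qquad h(u)=\int|x\cdot u|^A\mu(\mathrm dx)\qquad R=\max_{u\in K}h(u). \tag{4}$$

The function $h$ is convex, and positive away from the origin. Since $\mu$ is even, $h(u)$ is the mean number of constraints violated by $u$. In particular $P(u\in K)=\mathrm e^{-h(u)}$. We use the multivariate Mecke formula and the Laplace functional of a Poisson process as given in [19].

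## 3. The simple perceptron

We need six lemmas. The first three express the tail of the error through one constant, and the last three evaluate or bound that constant.

*Lemma 1.* Under assumption 1, $K$ is almost surely a polytope with the origin in its interior. Moreover $t\epsilon_t\to R$ in distribution, and $tE\epsilon_t\to ER$.

*Proof.* Choose a basis of $\mathbb R^m$ in the support of $\mu$. There are open neighbourhoods $U_1,\dots,U_{2m}$ of these vectors and their negatives, and $b>0$, such that every $u$ satisfies $x\cdot u\geqslant b|u|$ throughout at least one $U_j$. Each $U_j\times(0,\infty)$ contains a Poisson point, so $K$ is bounded. All $\sigma_i$ are positive and only finitely many lie below any level. This proves the first assertion.

Put

$$K_t=\{u:\zeta(\tau)\cdot u\leqslant\sigma(\tau)/a_t,\ \tau\leqslant t\}\qquad h_t(u)=tP(\zeta\cdot u>\sigma/a_t).$$

A consistent student with $\alpha\leqslant0$ gives an unbounded ray in $K_t$. Hence $t\epsilon_t=\sup_{K_t}h_t$ whenever $K_t$ is bounded.

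By assumption 1 the rescaled examples converge in distribution to the Poisson process [20, proposition 3.21]. Take a coupling in which they converge almost surely. Then $K_t\to K$ in the Hausdorff metric, because $K$ is bounded, has interior points, and is locally determined by finitely many constraints. If $u_t\to u$ then $h_t(u_t)\to h(u)$, since (3) gives no mass to $\{x\cdot u=\sigma\}$. Therefore $t\epsilon_t\to R$.

For uniform integrability, let $L$ bound $|x|$. Assumption 1 gives positive $c,c'$ such that, for all large $n$,

$$P(\zeta\in U_j,\ \sigma<a_n)\geqslant c/n\qquad P(\sigma\leqslant La_n/b)\leqslant c'/n.$$

If each $U_j\times(0,a_n)$ contains an example, every consistent student has $\alpha>0$ and $|u|/\alpha\leqslant a_n/b$. Thus $P(\epsilon_t>c'/n)\leqslant2m\mathrm e^{-ct/n}$ for all large $n$ and all $t$. Together with $\epsilon_t\leqslant1$, this gives an exponential tail for $t\epsilon_t$, uniformly in $t$. □

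To break ties we use lexicographic order. For $z\in\mathbb R^m$ write $z_\gamma=z+\gamma e_1+\gamma^2e_2+\dots+\gamma^me_m$, where the $e_j$ are the coordinate vectors. Let $\chi(z;x_1,\dots,x_m)$ equal one if $z_\gamma$ is interior to the cone generated by the $x_j$ for all small $\gamma>0$, and zero otherwise. Let $\chi_u$ be the same indicator with each $x_j$ replaced by $\operatorname{sign}(x_j\cdot u)x_j$, where $\operatorname{sign}(0)=0$.

Call a vertex $u$ of $K$ a *peak* if $\chi(\nabla h(u);x_1,\dots,x_m)=1$, where the $x_j$ belong to the constraints active at $u$. Define, for almost every $u$,

$$p(u)=\frac1{m!}\int\chi_u(\nabla h(u);x_1,\dots,x_m)\,|\det(x_1,\dots,x_m)|\prod_{j=1}^mA|x_j\cdot u|^{A-1}\mu(\mathrm dx_j) \tag{5}$$

and put

$$C=C(\mu,A)=\int p(u)\mathrm e^{-h(u)}\,\mathrm du. \tag{6}$$

This integral is finite. Formulae (5) and (6) make sense even if $\mu$ is not even. Let $g_m(\rho)=\rho^{m-1}\mathrm e^{-\rho}/(m-1)!$.

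*Lemma 2.* The expected number of peaks with $h(u)\in\mathrm d\rho$ is $Cg_m(\rho)\,\mathrm d\rho$. The lexicographically largest maximizer $u^*$ of $h$ on $K$ is almost surely a peak.

*Proof.* The margins in (3) have a density. So almost surely each vertex lies on exactly $m$ constraints and avoids the null set where $h$ is not differentiable.

Apply the Mecke formula to these $m$ constraints and substitute $\sigma_j=x_j\cdot u$. The Jacobian is $|\det(x_1,\dots,x_m)|$, and the remaining constraints admit $u$ with probability $\mathrm e^{-h(u)}$. By evenness, integration against $2\mu$ over $\{x\cdot u>0\}$ is integration against $\mu$ with the signs adjusted. Hence peaks have intensity $p(u)\mathrm e^{-h(u)}$.

The functions $p$ and $h$ are homogeneous of degrees $m(A-1)$ and $A$. The integral of $p$ over $\{h\leqslant\rho\}$ is therefore proportional to $\rho^m$, which gives the first assertion.

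The point $u^*$ is a vertex. Otherwise $h$ would be constant on a segment through it, and one end would be lexicographically larger. Put $z=\nabla h(u^*)$. For $v\in K$,

$$z\cdot(v-u^*)\leqslant h(v)-h(u^*)\leqslant0.$$

If the left-hand side vanishes, $v$ is also a maximizer. Consequently $u^*$ is the unique maximizer of $z_\gamma\cdot v$ on $K$ for small $\gamma$, and $z_\gamma$ is interior to its normal cone. □

*Lemma 3.* The ratio $P(R>r)/G_m(r)$ is nondecreasing in $r$. It equals $1$ at $r=0$ and tends to $C$ as $r\to\infty$.

*Proof.* Repeat the preceding calculation, counting a peak only if it is $u^*$. Write $u=\rho^{1/A}\theta$ with $h(\theta)=1$. By homogeneity, the measure on $(u,x_1,\dots,x_m)$ is the product of $Cg_m(\rho)\,\mathrm d\rho$ and a probability law for $(\theta,x_1,\dots,x_m)$, where $x_j\cdot\theta>0$.

After rescaling by $\rho^{-1/A}$, the other constraints form a Poisson process with $\rho$ times the intensity (3), restricted to $\sigma>x\cdot\theta$. Let $K_\rho$ be the compact set which they cut from the cone

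$$D=\{v:x_j\cdot(v-\theta)\leqslant0,\ j=1,\dots,m\}.$$

Then $R$ has density $Cq(\rho)g_m(\rho)$, where $q(\rho)$ is the probability that $\theta$ is the lexicographically largest maximizer of $h$ on $K_\rho$. Couple the processes so that $K_\rho$ decreases with $\rho$. This shows that $q$ is nondecreasing. It remains to prove $q(\rho)\to1$.

The union of the coupled processes is dense in the support of their intensity. A point $v$ belonging to every $K_\rho$ thus satisfies $(x\cdot v)_+\leqslant(x\cdot\theta)_+$ on the support of $\mu$. Since $\mu$ is even and spanning, either $v=\theta$ or $h(v)<1$. The compact sets $K_\rho\cap\{h\geqslant1\}$ therefore shrink to $\{\theta\}$. So we need only compare $\theta$ with nearby points of $D$.

Write $z=\nabla h(\theta)=\sum_j\lambda_jx_j$, with all $\lambda_j\geqslant0$. Let $F$ be the orthogonal complement of $\{x_j:\lambda_j>0\}$. We claim that almost surely $h$ is constant near $\theta$ on $\theta+F$. For fixed $x_1,\dots,x_m$ there are finitely many possible $F$. A point with gradient orthogonal to $F$ minimizes $h$ on its translate of $F$. These minimizers form a convex set, whose boundary in that translate is null. Fubini's theorem proves the claim.

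For $v\in D$ near $\theta$, write $v=\theta+f+a$ with $f\in F$ and $a\perp F$. We have $x_j\cdot a\leqslant0$ whenever $\lambda_j>0$, so $z\cdot a\leqslant-c|a|$ for some $c>0$. Any subgradient $z'$ of $h$ at $v$ tends to $z$ as $v\to\theta$. Hence

$$h(v)\leqslant h(\theta+f)+z'\cdot a\leqslant1-c|a|/2.$$

Thus $h(v)\geqslant1$ forces $a=0$, $h(v)=1$ and $z\cdot(v-\theta)=0$. Since $z_\gamma\cdot(v-\theta)\leqslant0$ for small $\gamma$, such a $v$ is lexicographically at most $\theta$. Therefore $q(\rho)\to1$. □

The next lemma is the source of universality. It uses the following classical result [13, chapter 5].

*Jacobi's formula.* Let $f_1,\dots,f_m$ be polynomials on $\mathbb C^m$ of degrees $d_1,\dots,d_m$, with no common zero at infinity. Suppose that their Jacobian $J$ is nonzero at every common zero. Then the sum of $g/J$ over these zeros vanishes for every polynomial $g$ of degree less than $\sum_j(d_j-1)$.

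*Lemma 4.* $C(\mu,2)=2^m$ for every finite measure $\mu$ with bounded support spanning $\mathbb R^m$.

*Proof.* Let $Q$ be a positive definite matrix. For $s\in\mathbb R^m$ write $\lambda=Qs$, and let $\Omega=\{s:s_j\lambda_j>0\text{ for all }j\}$. We first show that

$$\int_\Omega|s_1\cdots s_m|\,\mathrm e^{-s\cdot Qs}\,\mathrm ds=\frac1{\det Q}. \tag{7}$$

For $a\in(0,\infty)^m$ consider the equations

$$s_j\lambda_j=a_j\qquad j=1,\dots,m. \tag{8}$$

Their real roots are the critical points of $\frac12s\cdot Qs-\sum_ja_j\log|s_j|$. On each open orthant this function is strictly convex, and it tends to infinity at the boundary and at infinity. There is exactly one root in each orthant.

The Jacobian of (8) is

$$J=\det(\operatorname{diag}(\lambda)+\operatorname{diag}(s)Q)=\sum_{S\subset\{1,\dots,m\}}T_S\qquad T_S=\det Q_S\prod_{k\in S}s_k\prod_{k\notin S}\lambda_k$$

where $Q_S$ is a principal submatrix and $\det Q_\emptyset=1$. On $\Omega$ every $T_S$ has the sign of $s_1\cdots s_m$, so $J\neq0$.

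There is no root at infinity. Indeed, if $s\in\mathbb C^m$ and all $s_j\lambda_j=0$, then $\bar s\cdot Qs=0$ and $s=0$. By Bézout's theorem the $2^m$ real roots are all the roots, and Jacobi's formula applies to polynomials of degree less than $m$.

Fix $S$ and $j\notin S$, and let $S'$ be the complement of $S\cup\{j\}$. By the Schur complement formula, the linear form

$$\ell=\lambda_j\det Q_S-s_j\det Q_{S\cup\{j\}}$$

vanishes when $\lambda_k=0$ for $k\in S$ and $s_k=0$ for $k\in S'$. It is therefore a linear combination of these $m-1$ forms. Now

$$T_S-T_{S\cup\{j\}}=\ell\prod_{k\in S}s_k\prod_{k\in S'}\lambda_k.$$

After expanding $\ell$, each term contains a factor $s_k\lambda_k$, which equals $a_k$ at the roots. At the roots the difference thus agrees with a polynomial of degree at most $m-2$ (and it is zero if $m=1$).

Jacobi's formula shows that $\sum_{\rm roots}T_S/J$ does not depend on $S$. These $2^m$ sums add up to $\sum_{\rm roots}1=2^m$, so each equals one. Taking $S=\{1,\dots,m\}$ gives

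$$\sum_{\rm roots}\frac{|s_1\cdots s_m|}{|J|}=\frac1{\det Q}.$$

Change variables from $s$ to $a$ in each orthant. Since $s\cdot Qs=\sum_ja_j$, we obtain (7).

Now let $M=\int xx^{\mathsf T}\mu(\mathrm dx)$, so that $h(u)=u\cdot Mu$. Let $X$ be an invertible matrix with rows $x_1,\dots,x_m$. Put $s=Xu$ and $Q=X^{-\mathsf T}MX^{-1}$. Then $Mu=\sum_j\lambda_jx_j$, and the indicator in (5) is that of $\Omega$, up to a null set. Integrating first over $u$ and using (7),

$$C(\mu,2)=\frac{2^m}{m!\det M}\int\det(x_1,\dots,x_m)^2\prod_j\mu(\mathrm dx_j)=2^m.$$

The last equality is the Cauchy–Binet formula. □

*Lemma 5.* For $v_1,\dots,v_n\in\mathbb R^m$ put

$$V(z)=\sum_{|B|=m}|\det v_B|\,\chi(z;v_B)$$

where $B$ runs over subsets of $\{1,\dots,n\}$. Suppose that $z^*=\sum_iv_i$ lies on no hyperplane spanned by $m-1$ of the vectors. Then $V(z)\leqslant V(z^*)$ for every $z$.

*Proof.* Call these hyperplanes walls. For small $\gamma$ the point $z_\gamma$ lies on no wall. Move it slightly so that its segment to $z^*$ avoids intersections of distinct walls and subspaces spanned by $m-2$ of the vectors. Along the segment $V$ changes only at walls.

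Consider a crossing, and let $\nu$ be the unit normal to the wall which points towards $z^*$. A basis enters or leaves the sum precisely when it has the form $B'\cup\{i\}$, where $v_{B'}$ spans the wall and has the crossing point in the relative interior of its cone. It enters if $\nu\cdot v_i>0$ and leaves if $\nu\cdot v_i<0$. For each such $B'$ the net change is

$$|\det(v_{B'},\nu)|\sum_i\nu\cdot v_i=|\det(v_{B'},\nu)|\;\nu\cdot z^*>0.$$

Hence $V$ never decreases along the segment. □

*Lemma 6.* Let $1\leqslant A<2$. Then $C(\mu,A)\leqslant2^m$, with equality if and only if $\mu$ is carried by $m$ one-dimensional subspaces.

*Proof.* For a suitable $c_A>0$, the measure $\Pi(\mathrm dy)=c_Ay^{-1-A/2}\,\mathrm dy$ on $(0,\infty)$ satisfies, for $s\neq0$,

$$|s|^A=\int(1-\mathrm e^{-ys^2})\,\Pi(\mathrm dy)\qquad A|s|^{A-1}=\int2y|s|\,\mathrm e^{-ys^2}\,\Pi(\mathrm dy). \tag{9}$$

Take an auxiliary Poisson process $(x_i,y_i)$ with intensity $\mu\otimes\Pi$, and put $\eta_i=\sqrt{y_i}\,x_i$. Almost surely $\sum_i|\eta_i|^2<\infty$, and $I_\delta=\{i:y_i>\delta\}$ is finite for each $\delta>0$. For sets $B$ of $m$ indices define

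$$q_\delta(u)=\sum_{i\in I_\delta}(\eta_i\cdot u)^2\qquad w_B(u)=|\det\eta_B|\prod_{i\in B}2|\eta_i\cdot u|$$

$$V_\delta(u,z)=\sum_{B\subset I_\delta}w_B(u)\,\chi_u(z;\eta_B).$$

Let $h_\delta$ and $p_\delta$ be obtained from $h$ and $p$ by restricting the integrals (9) to $y>\delta$. In $p_\delta$ we keep the original vector $\nabla h(u)$ inside the indicator. The Mecke formula and the Laplace functional give

$$E\big[\mathrm e^{-q_\delta(u)}V_\delta(u,\nabla h(u))\big]=\mathrm e^{-h_\delta(u)}p_\delta(u)\geqslant\mathrm e^{-h(u)}p_\delta(u). \tag{10}$$

As $\delta\downarrow0$, the integral of the right-hand side increases to $C(\mu,A)$.

If the $\eta_i$, $i\in I_\delta$, do not span $\mathbb R^m$, then $V_\delta=0$. Otherwise apply lemma 5 to $v_i=2(\eta_i\cdot u)\eta_i$. Their sum is $\nabla q_\delta(u)$, which avoids the walls for almost every $u$. For such $u$,

$$V_\delta(u,z)\leqslant V_\delta(u,\nabla q_\delta(u))\qquad\text{for all }z. \tag{11}$$

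Lemma 4, applied to the counting measure of these $\eta_i$, says that

$$\int\mathrm e^{-q_\delta(u)}V_\delta(u,\nabla q_\delta(u))\,\mathrm du=2^m. \tag{12}$$

Equations (10)–(12) prove $C(\mu,A)\leqslant2^m$.

If $\mu$ is carried by $m$ one-dimensional subspaces, then in suitable coordinates $K$ is a box and $h(u)=\sum_jc_j|u_j|^A$. All $2^m$ vertices are peaks, so equality holds.

For the converse we estimate the loss in (11). Put $q_0(u)=\sum_i(\eta_i\cdot u)^2$ and $w(u)=\sum_Bw_B(u)$, summing over the whole auxiliary process. Both are finite, because $\sum_i|\eta_i|^2<\infty$. Define

$$\Delta_\delta(u)=\mathrm e^{-q_0(u)}\sum_{B\subset I_\delta}\big(1-\chi_u(\nabla h(u);\eta_B)\big)\,(2w_B(u)-w(u))_+.$$

At most one term is nonzero. If $B$ gives that term, then $V_\delta(u,\nabla h)\leqslant w-w_B$. Taking $z$ inside the signed cone of $B$ in (11) gives $V_\delta(u,\nabla q_\delta)\geqslant w_B$. Hence

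$$\mathrm e^{-q_\delta}\big[V_\delta(u,\nabla q_\delta)-V_\delta(u,\nabla h)\big]\geqslant\Delta_\delta(u).$$

As $\delta\downarrow0$, $\Delta_\delta$ increases to the corresponding sum $\Delta_0$ over all $B$. We conclude that

$$C(\mu,A)+E\int\Delta_0(u)\,\mathrm du\leqslant2^m. \tag{13}$$

Call $(u,x_1,\dots,x_m)$ *deficient* if the $x_j$ form a basis, all $x_j\cdot u\neq0$, and $\chi_u(\nabla h(u);x_1,\dots,x_m)=0$. Fix a deficient tuple and a realization of the auxiliary process. Add the $m$ points $(x_j,y_j)$, with every $y_j\in[Y,2Y]$. As $Y\to\infty$ their weight $w_B$ is of order $Y^m$, while all other weights together are $\mathrm O(Y^{m-1})$. So $2w_B>w$ for large $Y$. By the Mecke formula, the second term of (13) is positive whenever deficient tuples have positive $\mathrm du\otimes\mu^{\otimes m}$ measure.

Suppose that $\mu$ is not carried by $m$ one-dimensional subspaces. Its support then contains $m+1$ nonzero, pairwise nonparallel vectors which span $\mathbb R^m$. Their linear dependence involves at least three of them, so at least three of their $m$-element subsets are bases. This remains true on a neighbourhood of positive $\mu^{\otimes(m+1)}$ measure.

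However, for spanning vectors $v_0,\dots,v_m$, a point $z_\gamma$ is interior to at most two of the cones generated by bases. Each such basis gives a different vertex of

$$\Big\{\lambda\in[0,\infty)^{m+1}:\sum_j\lambda_jv_j=z_\gamma\Big\}$$

and this polyhedron has dimension at most one. Apply this to $v_j=\operatorname{sign}(x_j\cdot u)x_j$ and $z=\nabla h(u)$. For almost every $u$, one of the three bases is deficient. The inequality is therefore strict. □

We can now state the main result.

*Theorem 1.* Under assumption 1, the limit $\Phi(r)=\lim_{t\to\infty}P(t\epsilon_t>r)$ exists for every $r\geqslant0$. The ratio $\Phi(r)/G_m(r)$ is nondecreasing, starts at $1$, and tends to $C(\mu,A)$. This constant has the following properties.

(*a*) If $1\leqslant A<2$, then $C\leqslant2^m$. Equality holds if and only if $\mu$ is carried by $m$ one-dimensional subspaces, as it is for Feng's lines.

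(*b*) If $A=2$, then $C=2^m$ for every $\mu$.

(*c*) If $\mu$ is rotation invariant, then

$$C=2\left(\frac{\sqrt\pi\,\Gamma(A/2+1)}{\Gamma((A+1)/2)}\right)^{m-1}. \tag{14}$$

This equals $2(\pi/2)^{m-1}$ at $A=1$, and exceeds $2^m$ when $A>2$ and $m\geqslant2$.

In particular, for $1\leqslant A\leqslant2$ inequality (1) holds, its factor $2^m$ cannot be reduced, and

$$m\leqslant\lim_{t\to\infty}tE\epsilon_t\leqslant\kappa m \tag{15}$$

where $\kappa=2.678\ldots$ is the root greater than one of $\kappa=1+\log(2\kappa)$.

*Proof.* The variable $R$ has a density, so lemmas 1 and 3 give the opening assertions. Parts (*a*) and (*b*) are lemmas 6 and 4.

The lower bound in (15) follows by integrating (1). For the upper bound, lemma 2 gives $E\mathrm e^{\beta R}\leqslant2^m(1-\beta)^{-m}$ for $0<\beta<1$. Apply Jensen's inequality with $\beta=1-1/\kappa$.

For (*c*), note that $h$ and $p$ depend only on the image of $|x|^A\mu(\mathrm dx)$ on the unit sphere. Multiplying $\mu$ by a constant does not change $C$. We may therefore calculate with the standard Gaussian measure divided by $b_A$, where

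$$b_a=2^{a/2}\,\Gamma((a+1)/2)/\sqrt\pi$$

is the $a$th absolute moment of a standard normal variable. Then $h(u)=|u|^A$.

At a unit vector $u$, write the sign-adjusted $x_j$ as $(n_j,x_j')$, with $n_j>0$ the component along $u$. The indicator in (5) says that the $x_j'\in\mathbb R^{m-1}$ have a positive linear dependence. Given these vectors up to sign, exactly two of the $2^m$ sign choices have this property (Wendel's argument [21]). On this event

$$|\det(x_1,\dots,x_m)|=\sum_jn_j\,|\det(x_k':k\neq j)|.$$

The determinants on the right do not depend on the signs, and each has Gaussian mean $b_{m-1}$. Hence

$$p(u)=\frac{A\,b_{m-1}}{(m-1)!}\left(\frac{Ab_{A-1}}{2b_A}\right)^{m-1}\qquad|u|=1.$$

In (6) the radial integral is $(m-1)!/A$ and the sphere has area $2\pi^{m/2}/\Gamma(m/2)$. Their product with $p(u)$ is (14). The expression in parentheses in (14) equals $2$ at $A=2$, and is strictly increasing by the strict log-convexity of $\Gamma$. □

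For independent margins there is also a bound at every sample size.

*Corollary 1.* Let $1\leqslant A\leqslant2$, and let the support of $x$ span $\mathbb R^m$. Suppose that $s$ is independent of $x$ and has a density between $c_1A|s|^{A-1}$ and $c_2A|s|^{A-1}$ on $[-\delta,\delta]$, with $c_1>0$. Choose $\epsilon_0>0$ so that $E|x\cdot u|^A\leqslant\epsilon_0$ implies $|x\cdot u|\leqslant\delta$ almost surely. Then, for all $t\geqslant1$ and $0<\epsilon<\epsilon_0$,

$$P(\epsilon_t>c_2\epsilon)\leqslant2^{m+1}G_m(c_1t\epsilon). \tag{16}$$

*Proof.* Let $\mu$ be the law of $\pm x$. A sample of Poisson size $N$ with mean $t$ contains, by thinning, a process with $c_1t$ times the intensity (3), restricted to $\sigma\leqslant\delta$. Extend this process to all $\sigma$. By lemmas 3, 4 and 6, its polytope lies in $\{h\leqslant\epsilon\}$ except with probability at most $2^mG_m(c_1t\epsilon)$.

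The added constraints do not cut $\{h\leqslant\epsilon_0\}$. By convexity, the same inclusion therefore holds without them. Every consistent student then has error at most $c_2\epsilon$. Finally, the worst error is nonincreasing in the sample, and $P(N\leqslant t)\geqslant\frac12$. □

*Remark 1.* On Feng's lines, $R=\sum_{j=1}^m\max(E_j,E_j')$ with independent standard exponential variables. The mean worst error is thus asymptotic to $3m/(2t)$. The plane considered in [10] passes through the extreme example of one class on each line, and has limiting rescaled error $\sum_jE_j$. Its coefficient is $m$. Equation (11) of [10] agrees with this only for $m\leqslant2$.

*Remark 2.* For $m=2$ and $A=1$, formula (5) reduces to $p(u)=\frac12\int|\det(x,\nabla h(u))|\,\mu(\mathrm dx)$. Hence $2C$ is the length of the unit circle of the norm $h$, measured in that norm. Part (*a*) becomes Gołąb's theorem that this length is at most $8$ [11, 12], and extends it to higher dimensions for norms of the form (4). The value $C=\pi$ in (14) agrees with Calka's planar result [5]. The ratio of gamma functions in (14) also occurs in Janson's constant for coverings by balls [17].

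## 4. High-order perceptron

A perceptron of order $d$ on $\mathbb R^n$ is the sign of a polynomial of degree at most $d$. It has $m=\binom{n+d}{d}-1$ free parameters. Its feature vectors generally lie on a submanifold, which causes no difficulty because theorem 1 allows singular $\mu$.

*Theorem 2.* Let the input $\xi\in\mathbb R^n$ have a continuous, compactly supported density $f$. Let the target be the sign of an irreducible real polynomial $F_0$ of degree $d$. Suppose that $\{F_0=0\}$ meets $\{f>0\}$, and that $\nabla F_0\neq0$ on $\{F_0=0\}\cap\operatorname{supp}f$. Then theorem 1 applies with $A=1$. In particular (1) and (15) hold for the worst consistent perceptron of order $d$.

*Proof.* Complete $F_0$ to a basis $F_0,\dots,F_m$ of the polynomials of degree at most $d$. Put $s=F_0(\xi)$ and $x=(F_1(\xi),\dots,F_m(\xi))$. By the coarea formula, the convergence in assumption 1 holds with $A=1$ and $a_t=1/t$. The measure $\mu$ is the symmetrized image under $x$ of $f/|\nabla F_0|$ times surface measure on $\{F_0=0\}$.

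If its support did not span, a nonzero combination of $F_1,\dots,F_m$ would vanish on a smooth open piece of this hypersurface. Such a piece is Zariski dense in the hypersurface, so the combination would be divisible by $F_0$ [4, section 4.5]. By its degree it would be a scalar multiple of $F_0$, contradicting the choice of basis. □

The case $d=1$ is the simple perceptron with a continuous density. For every order, the mean worst error under these hypotheses is of order $1/t$. The faster inverse power law proposed in theorem 2 of [10] does not occur for such targets.

## 5. Conclusions

Under assumption 1, the limit law of worst learning has a tail of universal shape, and the inputs enter its leading term through one constant. For $m\geqslant2$ this constant is independent of the inputs exactly when $A=2$. For $1\leqslant A<2$, which includes the continuous densities of section 4, Feng's lines give its largest possible value.

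Some questions remain open. Inequality (1) holds at every confidence level, but we have proved it sharp only as $r\to\infty$. For $1\leqslant A\leqslant2$, the largest coefficient of the *mean* error lies between $3m/2$ and $2.68m$, and we have not determined it. For $A<1$ the function $h$ need not be convex, so the worst student need not be a vertex. For $A>2$ it would be interesting to know whether the inequality reverses, making the $m$ lines the most favourable inputs.

## References

[1] Baccelli F and O'Reilly E 2018 The stochastic geometry of unconstrained one-bit data compression *Preprint* arXiv:1810.06095

[2] Balcan M-F and Long P M 2013 Active and passive learning of linear separators under log-concave distributions *Proc. 26th Conf. on Learning Theory* pp 288–316

[3] Blumer A, Ehrenfeucht A, Haussler D and Warmuth M K 1989 Learnability and the Vapnik–Chervonenkis dimension *J. ACM* **36** 929–65

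[4] Bochnak J, Coste M and Roy M-F 1998 *Real Algebraic Geometry* (Berlin: Springer)

[5] Calka P 2002 The distributions of the smallest disks containing the Poisson–Voronoi typical cell and the Crofton cell in the plane *Adv. Appl. Prob.* **34** 702–17

[6] Calka P and Chenavier N 2014 Extreme values for characteristic radii of a Poisson–Voronoi tessellation *Extremes* **17** 359–85

[7] Campi M C and Garatti S 2008 The exact feasibility of randomized solutions of uncertain convex programs *SIAM J. Optim.* **19** 1211–30

[8] Engel A and Van den Broeck C 1993 Systems that can learn from examples: replica calculation of uniform convergence bounds for perceptrons *Phys. Rev. Lett.* **71** 1772–5

[9] Eskenazis A, Nayar P and Tkocz T 2018 Gaussian mixtures: entropy and geometric inequalities *Ann. Probab.* **46** 2908–45

[10] Feng J 1998 Generalization errors of the simple perceptron *J. Phys. A: Math. Gen.* **31** 4037–48

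[11] Gołąb S 1932 Quelques problèmes métriques de la géométrie de Minkowski *Trav. Acad. Mines Cracovie* **6** 1–79

[12] Thompson A C 1996 *Minkowski Geometry* (Cambridge: Cambridge University Press)

[13] Griffiths P and Harris J 1978 *Principles of Algebraic Geometry* (New York: Wiley)

[14] Hanneke S 2016 Refined error bounds for several learning algorithms *J. Mach. Learn. Res.* **17** (135) 1–55

[15] Hug D and Schneider R 2007 Asymptotic shapes of large cells in random tessellations *Geom. Funct. Anal.* **17** 156–91

[16] Ikeda K and Amari S 1996 Geometry of admissible parameter region in neural learning *IEICE Trans. Fundamentals* **E79-A** 938

[17] Janson S 1986 Random coverings in several dimensions *Acta Math.* **156** 83–118

[18] Kontorovich A and Larsen K G 2026 A fine-grained understanding of uniform convergence for halfspaces *Preprint* arXiv:2605.06004

[19] Last G and Penrose M 2017 *Lectures on the Poisson Process* (Cambridge: Cambridge University Press)

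[20] Resnick S I 1987 *Extreme Values, Regular Variation, and Point Processes* (New York: Springer)

[21] Wendel J G 1962 A problem in geometric probability *Math. Scand.* **11** 109–11
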